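# Beyond the effective number of neighbors: The role of momentum in decentralized learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse averaging lets workers take larger steps, and the effective number of neighbors of Vogels, Hendrikx and Jaggi measures this gain for decentralized SGD. We determine how much more a better optimizer can obtain from the same graph. We consider all linear methods with constant coefficients that gossip $k$ vectors per gradient, have any amount of local memory, and are stable without noise on every graph. For noisy isotropic quadratics, we find the optimal speed in this class on every walk-regular graph, up to a factor depending only on $k$. At noise level $\zeta$, on a large graph of spectral dimension $D\ne4k$, halving the error takes
$$\Theta\big(\zeta^{1/(1+\min(D,4k))}\big)\quad\text{steps.}$$
Decentralized SGD needs $\Omega(\zeta^{1/2})$ steps on every bounded-degree graph. The optimum is attained by an explicit single-loop momentum method. With one message per step, it is optimal among all algorithms on rings and on tori of dimension two and three. Above dimension four, no one-message method in the class is. The upper bound extends to smooth strongly convex objectives without any spectral gap. A bias-corrected version handles heterogeneous and non-convex objectives and shortens the transient times known for single-loop gossip methods.

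## 1 Introduction

Averaging between workers reduces gradient noise, and less noise permits larger steps. Vogels, Hendrikx and Jaggi (2023), VHJ below, quantified this for decentralized SGD (D-SGD). Each worker enjoys the variance reduction of an *effective number of neighbors*, which remains meaningful when the spectral gap vanishes. This number describes a graph together with one particular optimizer. We ask how many neighbors the same graph can provide, at the same communication cost, when the optimizer is chosen as well as possible.

*Momentum.* Decentralized networks are usually trained with momentum. When noise limits the learning rate, centralized theory suggests that momentum amounts to a rescaling of that rate. On the quadratic model of VHJ, we confirm that it gains at most a constant factor for workers who train alone or average all-to-all. Between these extremes the gain is polynomial, for two reasons. Momentum on the gradients releases each noisy sample slowly, which gives gossip time to dilute it. Momentum on the gossip step carries the sample a distance $t$ in $t$ steps, instead of $\sqrt t$.

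*Single-loop methods.* The gossip algorithms with near-optimal stochastic guarantees freeze the model while they accumulate gradients and run an inner communication loop. Practical algorithms repeat one update, with one gradient and one or two messages. We determine the cost of this design. Each message per step pays for four dimensions of the graph.

| Time scale on a large torus | ring | $D=2$ | $D=3$ | $D\ge5$ |
|---|---|---|---|---|
| D-SGD (from VHJ's exact rate) | $\zeta^{2/3}$ | $(\zeta\log\zeta)^{1/2}$ | $\zeta^{1/2}$ | $\zeta^{1/2}$ |
| D-SGD with local momentum | $\zeta^{2/3}$ | $\zeta^{1/2}$ | $\zeta^{2/5}$ | $\zeta^{1/3}$ |
| **Best one-message method (Theorem 6)** | $\zeta^{1/2}$ | $\zeta^{1/3}$ | $\zeta^{1/4}$ | $\zeta^{1/5}$ |
| Lower bound for arbitrary algorithms | $\zeta^{1/2}$ | $\zeta^{1/3}$ | $\zeta^{1/4}$ | $\zeta^{1/(D+1)}$ |

*Table 1. The quadratic model at noise level $\zeta$. The first two rows give the inverse of the largest stable learning rate. The last two give the time needed to halve the error.*

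Our contributions are as follows.

- We define an effective number of neighbors $N_k$ of order $k$, and prove that it determines the best speed of constant-coefficient methods with $k$ messages (Theorem 6). A second bound gives the price of limited memory and is tight on expanders (Theorem 7).
- We give a method that attains the optimum, and analyze it for general strongly convex objectives (Theorem 9).
- For heterogeneous objectives, convex or not, we obtain the centralized noise term together with a network term governed by $\big(\sum_{i\ge2}(1-\lambda_i)^{-2k}\big)^{1/(4k)}$ (Corollary 11, Theorem 12). With one message, this is of the order of the diameter on tori of dimension at most three.

## 2 Related work

**Topology beyond the spectral gap.** The quadratic model, the effective number of neighbors and its link to spectral dimension come from VHJ. Takezawa, Koloskova and Stich (2026) bound the error of D-SGD using the whole spectrum. Versini, Mangold and Dieuleveut (2026) study its stationary law, and Li, Lei and Wu (2026) compute its local variance on tori. These works fix the algorithm. Berthier, Bach and Gaillard (2020) optimize gossip polynomials against the spectral measure for pure averaging, and the minimization in Definition 4 follows their idea.

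**Momentum.** Yuan, Ying and Sayed (2016) and Kidambi et al. (2018) establish limits of momentum under gradient noise. Decentralized variants are analyzed by Yu, Jin and Yang (2019) and Lin et al. (2021). The closest upper bounds are those of Huang, Pu and Nedić (2024), who combine momentum tracking with loopless accelerated gossip and show that this shortens the transient time. Our method builds on two-step gossip (Liu and Morse, 2011) and on exact diffusion, also called D² (Yuan et al., 2019; Tang et al., 2018).

**Methods with inner loops.** Lu and De Sa (2021), Yuan et al. (2022) and Kluger, Attia and Koren (2026) obtain near-optimal rates in terms of the spectral gap. Their algorithms lie outside the class we study. So do methods with local steps (Huang and Pu, 2025) and methods that route messages along trees (Vogels et al., 2021).

**Optimizers as linear systems.** We use the viewpoint of Lessard, Recht and Packard (2016) and Sundararajan, Van Scoy and Lessard (2019). Proposition 3 is a form of the mean-square small-gain theorem (Lu and Skelton, 2002). Critical dimensions two and four appear in the work of Bamieh et al. (2012) on disturbances in consensus and vehicle formations, which Tegling et al. (2019) extend to dynamic feedback. Mohammadi, Razaviyayn and Jovanović (2021) study noise amplification by accelerated methods, including on tori. Our lower bound concerns the speed of learning under a message budget, allows unlimited memory, and holds on every graph.

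## 3 Measuring collaboration for general optimizers

The gossip matrix $W\in\mathbb R^{n\times n}$ is symmetric, satisfies $W\mathbf 1=\mathbf 1$, and has eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n\ge0$. We write
$$\theta=1-\lambda,\qquad \langle\psi\rangle=\frac1n\sum_i\psi(\lambda_i).$$
The graph is *walk-regular* if every power of $W$ has constant diagonal. Rings, tori and other vertex-transitive weighted graphs are examples. We let $V(r)$ be the size of the largest ball of radius $r$. Implicit constants may depend on $k$ and on the parameters in (4), but never on $n$ or the objective.

### 3.1 Stationary methods

**Definition 1.** In a *stationary method with $m$ buffers and $k$ messages*, each worker carries $m$ vectors of $\mathbb R^d$ from one step to the next, starting from zero. At every step, all workers execute the same fixed sequence of operations. It consists of linear combinations with constant scalar coefficients, $k$ gossip operations $u\mapsto Wu$, and one stochastic gradient query $g_i(x_i^t)$. The query point $x_i^t$ is the worker's model.

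With constant parameters, D-SGD, its usual momentum variants, exact diffusion and gradient tracking are all stationary.

Fix $\gamma>0$ and write the answer to a query as $y^t=x^t-\gamma g(x^t)$. Since $g=(x-y)/\gamma$, the method is a linear system with input $y$ and output $x$:
$$x^t=\sum_{s<t}K_{t-s}(W)\,y^s .\tag{1}$$
Each $K_t$ is a real polynomial. We call $K(w,\lambda)=\sum_{t\ge1}K_t(\lambda)w^t$ the *filter* of the method, and
$$\|K\|^2=\sum_t\langle K_t^2\rangle$$
its *noise gain*. Let $\mathcal A(\lambda)$ be the $m\times m$ matrix that updates the buffers when $y=0$ and $W$ is replaced by $\lambda$. Its entries are polynomials of degree at most $k$.

**Lemma 2.** *We have $K=P/Q$ with $Q(w,\lambda)=\det(I-w\mathcal A(\lambda))$. Both $P$ and $Q$ are polynomials of degree at most $m$ in $w$ and at most $k$ in $\lambda$.*

*Proof.* Pass to generating functions, and write one linear equation for each buffer and each intermediate vector. The variable $w$ appears only in the $m$ buffer equations, and $\lambda$ only in the $k$ gossip equations, each time with degree one. Cramer's rule gives the degree bounds. In the order of execution, the block of intermediate vectors is unit triangular. Its Schur complement is $I-w\mathcal A(\lambda)$, which identifies the determinant. ∎

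### 3.2 A toy problem: isotropic random quadratics

In the model of VHJ, $g_i(x)=aa^\top(x-x^\star)$, with a fresh $a\sim\mathcal N(0,I_d)$ at every query. The noise level is $\zeta=d+2$. Taking $\gamma=1$ gives
$$y_i^t=x^\star+(I-aa^\top)(x_i^t-x^\star).$$
The last term has conditional mean zero and conditional second moment $(\zeta-1)\|x_i^t-x^\star\|^2$. These terms are orthogonal across workers and times. By (1), the relative errors $e_i^t=\mathbb E\|x_i^t-x^\star\|^2/\|x^\star\|^2$ satisfy
$$e_i^t=h_t^2+(\zeta-1)\sum_{s<t}\sum_jK_{t-s}(W)_{ij}^2\,e_j^s,\qquad h_t=1-\sum_{s\le t}K_s(1).\tag{2}$$
The *halving time* $t_{1/2}$ is the first $t$ with $\frac1n\sum_ie_i^t\le\frac14$.

**Proposition 3.** *If the errors stay bounded, then $(\zeta-1)\|K\|^2\le1$. Conversely, if the graph is walk-regular and $\nu=(\zeta-1)\|K\|^2<1$, then $e_i^t\le h_t^2+\frac{\nu}{1-\nu}\sup_sh_s^2$.*

*Proof.* For $0<w<1$, put $\hat e_i=\sum_tw^te_i^t\in[1,\infty)$ and $C_{ij}=\sum_tw^tK_t(W)_{ij}^2$. By (2), $1\ge(\zeta-1)\sum_jC_{ij}\hat e_j/\hat e_i$. Average over $i$, and use $C_{ij}=C_{ji}$ and $z+1/z\ge2$. This gives $1\ge(\zeta-1)\sum_tw^t\langle K_t^2\rangle$. Now let $w\uparrow1$.

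On a walk-regular graph, $\sum_jK_t(W)_{ij}^2=\langle K_t^2\rangle$. Induction in (2) gives $e_i^t\le\sup_sh_s^2/(1-\nu)$, and one more use of (2) gives the claim. ∎

**Example: local momentum.** For $0<\eta,\epsilon\le1$ and $\beta=1-\epsilon$, consider $v^t=\beta v^{t-1}+\epsilon g(x^t)$ and $x^{t+1}=W(x^t-\eta v^t)$. Its filter is $\eta\epsilon\lambda w/(1-a_1w+a_2w^2)$, where $a_1=\lambda+\beta-\eta\epsilon\lambda$ and $a_2=\lambda\beta$. The variance formula for a second-order autoregression gives
$$\sum_tK_t(\lambda)^2=\frac{(\eta\epsilon\lambda)^2(1+a_2)}{(1-a_2)\big((1+a_2)^2-a_1^2\big)}\asymp\eta\cdot\frac{\eta\lambda}{\theta+\eta\lambda}\cdot\frac{\epsilon\lambda}{\theta+\epsilon\lambda}.\tag{3}$$
For $\epsilon=1$, Proposition 3 recovers VHJ's stability threshold for D-SGD. Momentum changes only the last factor. It suppresses the disagreement modes and leaves $\lambda=1$ untouched.

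### 3.3 The effective number of neighbors of order $k$

**Definition 4.** For $\tau\ge1$, let $\varphi_\tau(\lambda)=\min\big(1,\frac1{\tau^2\theta}\big)$. Define
$$\frac1{N_k(\tau)}=\min\Big\{\langle p^2\varphi_\tau^{2k}\rangle:\ p\text{ a real polynomial},\ \deg p\le k,\ p(1)=1\Big\}.$$

The function $N_k$ is continuous and nondecreasing, with values in $[1,n]$. It equals $1$ for $W=I$ and $n$ for all-to-all averaging. Every admissible $p$ factors as $\prod_{j=1}^k(1-b_j\theta)$. Replacing each $b_j$ by its real part does not increase $|p|$ on $[0,1]$, so some minimizer has real $b_j$.

**Link with the spectral gap.** For a connected graph with $n\ge2$, put
$$\chi_k=\Big(\sum_{i\ge2}(1-\lambda_i)^{-2k}\Big)^{1/(4k)},\qquad\text{so that}\qquad\frac1{\sqrt{1-\lambda_2}}\le\chi_k\le\frac{n^{1/(4k)}}{\sqrt{1-\lambda_2}}.$$
If $\tau\ge\chi_k$, then $\langle\varphi_\tau^{2k}\rangle\le2/n$, and hence $N_k(\tau)\ge n/2$.

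**Link with the spectral dimension.** We say that a family of graphs has spectral dimension $D$ if
$$c_1s^{D/2}\le\langle\mathbf 1_{\theta\le s}\rangle\le\tfrac1n+c_2s^{D/2}\qquad(0<s\le1).\tag{4}$$
The lazy walk on a $D$-dimensional torus of side $\ell$ satisfies (4), since it has $\theta\asymp|u|^2/\ell^2$ at each frequency $u\in\mathbb Z^D\cap(-\ell/2,\ell/2]^D$. Write $D_k=\min(D,4k)$.

**Proposition 5.** *Under (4), if $D\ne4k$, then $N_k(\tau)\asymp\langle\varphi_\tau^{2k}\rangle^{-1}\asymp\min(n,\tau^{D_k})$. If $D=4k$, the same holds with $\tau^{D}/\log(2\tau)$ in place of $\tau^{D_k}$.*

*Proof.* Choose $\varrho\ge3$ with $c_2\varrho^{-D/2}\le c_1/4$, and let $s_j=\varrho^{-j}$. Let $J$ be the last index with $c_1s_J^{D/2}\ge4/n$. We may assume $J\ge2k$, as otherwise $n$ is bounded.

For $0\le j\le J$, the shell $s_{j+1}<\theta\le s_j$ has mass $\asymp s_j^{D/2}$. The remaining mass is $O(1/n)$ and includes $\lambda_1$. Therefore
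$$\langle\varphi_\tau^{2k}\rangle\asymp\frac1n+\sum_{j=0}^Js_j^{D/2}\min\big(1,(\tau^2s_j)^{-2k}\big).$$
Summing the geometric series on either side of $s_j=\tau^{-2}$ gives the stated orders.

It remains to show that $p$ gains only a constant. We have $|1-b\theta|\ge\frac12$ unless $|b|\theta\in(\frac12,\frac32)$. Thus $|p|\ge2^{-k}$ on all but at most $2k$ shells. Consecutive terms of the sum have bounded ratios, so deleting $2k$ of them changes it by at most a constant factor. The term $1/n$ remains because $p(1)=1$. ∎

The same summation applies to (3). On large graphs it gives $\|K\|^2\asymp\eta^{1+\min(D,2)/2}$ for $\epsilon=1$, and $\|K\|^2\asymp\eta^{1+\min(D,4)/2}$ for $\epsilon=\eta$, with an extra logarithm at the critical dimension. These are the first two rows of Table 1.

### 3.4 The speed limit

A method is *safe* if $\mathcal A(\lambda)$ has spectral radius at most one for all $\lambda\in[0,1]$. This says that its noiseless iteration on the toy problem has no exponentially growing mode on any graph. It suffices to check rings, or tori of one fixed dimension, because their eigenvalues are dense in $[0,1]$. The coefficients may still be tuned to the graph and to $\zeta$.

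> **Theorem 6.** *Let $\tau_k^\star=\min\{\tau\ge1:\tau N_k(\tau)\ge\zeta-1\}$.*
>
> *(a) On any graph, every safe stationary method with $k$ messages and bounded errors has $t_{1/2}\ge\tau_k^\star/(4\cdot219^k)$, whatever its number of buffers.*
>
> *(b) On any walk-regular graph, some safe stationary method with $k$ messages and $O(k)$ buffers has $e_i^t\le\frac14$ for all $i$ and all $t\ge120k\,\tau_k^\star$.*
>
> *In spectral dimension $D\ne4k$, we have $\tau_k^\star\asymp\max\big(\zeta/n,\ \zeta^{1/(1+D_k)}\big)$.*

For comparison, consider an arbitrary algorithm with $k$ communication rounds per step. After $t$ steps, a model depends on at most $tV(kt)$ samples. If $x^\star\sim\mathcal N(0,I_d)$, they reveal nothing about the component of $x^\star$ orthogonal to them. Halving the error for every $x^\star$ therefore requires $tV(kt)\ge3d/4$. On a torus this gives $t\gtrsim\max(\zeta/n,\zeta^{1/(1+D)})$. The method in (b) is thus optimal among all algorithms when $D<4k$.

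The idea behind (a) is that a good filter must pass $\lambda=1$ and decay quickly away from it. By Lemma 2, it has only $k$ poles in $\lambda$ with which to do so. Stability keeps each pole at distance at least $t_{1/2}^{-2}$ from $1$. Part (b) is proved in Section 4.1, and the last claim follows from Proposition 5.

*Proof of (a).* Write $\tau=t_{1/2}$, which we may assume finite. By (2), $|h_\tau|\le\frac12$, so
$$\sum_{t\le\tau}K_t(1)\ge\tfrac12.\tag{5}$$

**1 - Growth at complex $\lambda$.** Bernstein's lemma states that a polynomial $q$ of degree at most $j$ satisfies, for $\lambda\in\mathbb C$,
$$|q(\lambda)|\le\max_\pm\big|\sqrt\lambda\pm\sqrt{\lambda-1}\big|^{2j}\max_{[0,1]}|q|.$$
The prefactor is at most $(\sqrt{1+|\theta|}+\sqrt{|\theta|})^{2j}\le e^{2j\sqrt{|\theta|}}$.

Fix $s<1$. By safety, $(I-w\mathcal A(\lambda))^{-1}$ is bounded on $\{|w|\le s\}\times[0,1]$. Cauchy's estimate bounds the entries of $\mathcal A(\lambda)^t$ by $C_ss^{-t}$ on $[0,1]$. These entries have degree at most $kt$. Apply Bernstein's lemma, take $t$-th roots, and let $t\to\infty$ and then $s\uparrow1$. For every complex $\lambda$, the spectral radius of $\mathcal A(\lambda)$ is at most $e^{2k\sqrt{|\theta|}}$.

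**2 - Locating the poles.** Fix $w$ with $|w|=e^{-2k/\tau}$. If $Q(w,\lambda)=0$, then $1/w$ is an eigenvalue of $\mathcal A(\lambda)$, and Step 1 gives $|\theta|\ge\tau^{-2}$. There are at most $k$ such zeros $\theta_j$. For $\lambda\in[0,1]$,
$$\left|\frac{Q(w,\lambda)}{Q(w,1)}\right|=\prod_j\left|1-\frac\theta{\theta_j}\right|\le(1+\tau^2\theta)^k\le\Big(\frac2{\varphi_\tau(\lambda)}\Big)^k.$$
If $P(w,1)\neq0$, the real part of $P(w,\cdot)/P(w,1)$ is admissible in Definition 4. Hence
$$\big\langle|K(w,\cdot)|^2\big\rangle\ge\frac{|K(w,1)|^2}{4^kN_k(\tau)}.$$
This also holds trivially if $P(w,1)=0$.

**3 - Averaging over frequencies.** Integrate over the circle $|w|=e^{-2k/\tau}$. Parseval's identity, Cauchy–Schwarz and (5) give
$$\|K\|^2\ge\frac{\sum_tK_t(1)^2e^{-4kt/\tau}}{4^kN_k(\tau)}\ge\frac1{4\,(4e^4)^k\,\tau N_k(\tau)}.\tag{6}$$
Let $C=4\cdot219^k\ge4(4e^4)^k$. Proposition 3 gives $C\tau N_k(\tau)\ge\zeta-1$. Since $N_k$ is nondecreasing, $C\tau\ge\tau_k^\star$. ∎

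Inequality (6) also covers additive noise. If $g_i(x)=x-x^\star+\xi$ with $\mathbb E\|\xi\|^2=\sigma^2$, the limiting variance per worker is $\sigma^2\|K\|^2$. A safe method that halves its bias in $\tau$ steps therefore has variance $\Omega(\sigma^2/(\tau N_k(\tau)))$.

When memory is limited, a polynomial barrier remains even without safety.

> **Theorem 7.** *Consider a stationary method with $m$ buffers, $k$ messages and bounded errors. Assume only that $\mathcal A(\lambda_i)$ has spectral radius at most one at the eigenvalues of the given graph. Then*
> $$t_{1/2}^{\,2m}\ge\frac{\zeta-1}{m\,4^{m+1}V(k)}.$$

*Proof.* Write $\tau=t_{1/2}$ and $P=\sum_{t=1}^mP_t(\lambda)w^t$. The coefficients of $1/Q(w,1)$ are dominated by those of $(1-w)^{-m}$. The first $\tau$ of the latter sum to $\binom{\tau-1+m}m\le\tau^m$. By (5), $\sum_t|P_t(1)|\ge\frac12\tau^{-m}$, so $\sum_tP_t(1)^2\ge1/(4m\tau^{2m})$.

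Each row of $P_t(W)$ has at most $V(k)$ nonzero entries and sums to $P_t(1)$. Hence $\langle P_t^2\rangle\ge P_t(1)^2/V(k)$. Finally, $P=QK$ and $|Q(w,\lambda_i)|\le2^m$ on the unit disc, so $\sum_t\langle P_t^2\rangle\le4^m\|K\|^2$. Combine these bounds with Proposition 3. ∎

For $m=1$, this is the $\zeta^{1/2}$ barrier for D-SGD on bounded-degree graphs. On a large bounded-degree expander, one gradient step followed by $O(\log\zeta)$ gossip rounds halves the error. Stationary methods with a fixed number of buffers and messages are exponentially slower there.

## 4 Convergence analysis

### 4.1 The method and its filter

Fix $\tau\ge1$, and set $\epsilon=1/(2\tau)$ and $\beta=1-\epsilon$. Let $\mathsf E$ be the local momentum operator, $(\mathsf Ev)^t=\beta(\mathsf Ev)^{t-1}+\epsilon v^t$. All sequences vanish at negative times, and $x^0=0$. Choose real $b_1,\dots,b_k$ and $\alpha\in\{\beta,1\}$. One step is
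$$
\begin{aligned}
&y^t=x^t-\gamma g(x^t),\qquad o_0^t=(\mathsf Ey)^t,\\
&\text{for }j=1,\dots,k:\\
&\qquad v_j^t=(\mathsf E^2o_{j-1})^t,\\
&\qquad u_j^t=(\alpha+\beta)Wu_j^{t-1}-\alpha\beta Wu_j^{t-2}+\epsilon(v_j^t-\alpha v_j^{t-1}),\\
&\qquad o_j^t=u_j^t+b_j(Wu_j^t-u_j^t),\\
&x^{t+1}=o_k^t.
\end{aligned}\tag{7}
$$
Only the $k$ products $Wu_j^t$ require new communication. For $k=1$ and $b_1=1$, the method reads
$$x^{t+1}=W\big[(\alpha+\beta)x^t-\alpha\beta x^{t-1}+\epsilon(v^t-\alpha v^{t-1})\big],\qquad v=\mathsf E^3y.$$
With $\alpha=1$ and $v=y$, this would be exact diffusion with learning rate $\epsilon\gamma$. The choice $\alpha=\beta$ will need no spectral gap, and the choice $\alpha=1$ will remove the bias caused by heterogeneous data.

Put $A=1-\alpha w$, $B=1-\beta w$ and $p(\lambda)=\prod_j(1-b_j\theta)$. The filter of (7) is
$$K=w\,E\,p\,G^k,\qquad E=\frac\epsilon B,\qquad G=\frac{\epsilon^3A}{B^2(\theta+\lambda AB)}.\tag{8}$$

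**Lemma 8.** *Method (7) is safe. Let $0\le\delta\le\frac1{56}$ and $\lambda\in[0,1]$. If $\alpha=1$ and $\delta>0$, assume that $\theta=0$ or $\tau^2\theta\ge1$. Then $G$ has no pole in the disc $|w|\le r=1+\delta\epsilon$, and there*
$$|G|\le(1-7\delta)^{-3}\varphi_\tau(\lambda).$$
*If $\alpha=1$, $|w|\le1$ and $\tau^2\theta\ge1$, then also $|G|\le\tau|1-w|\,\varphi_\tau(\lambda)$.*

*Proof.* Since $G$ is rational, it suffices to prove the bounds where $A\ne0$. Put $Z=\lambda B+\theta/A$, so that $G=\epsilon^3/(B^2Z)$. Let $\epsilon'=(1-7\delta)\epsilon$. We have
$$\operatorname{Re}B\ge(1-\delta)\epsilon,\qquad\operatorname{Re}\frac1A=\frac12+\frac{1-|\alpha w|^2}{2|A|^2},\qquad|A-B|\le\epsilon r.$$
We claim that $|Z|\ge\epsilon'$. Recall that $\lambda+\theta=1$ and $\epsilon\le\frac12$.

- If $|\alpha w|\le1$, then $\operatorname{Re}Z\ge(1-\delta)\epsilon$. This covers $\alpha=\beta$ and $\delta=0$.
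- Otherwise, if $|A|^2\ge\theta/4$, then $r^2-1\le3\delta\epsilon$ gives $\theta\operatorname{Re}(1/A)\ge\theta/2-6\delta\epsilon$. Thus $\operatorname{Re}Z\ge\epsilon'$.
- In the remaining case, $|A|<\sqrt\theta/2$ and $\sqrt\theta\ge2\epsilon$. Thus $|Z|\ge\theta/|A|-|A|-\epsilon r\ge\frac32\sqrt\theta-2\epsilon\ge\epsilon$.

It follows that $|G|\le(\epsilon/\epsilon')^3$. Next, $\theta=A(Z-\lambda B)$ gives $\theta\le|A|(|Z|+|B|)\le2|A||B||Z|/\epsilon'$. Therefore
$$|G|\le\frac{2\epsilon^3|A|}{\epsilon'\theta|B|}.$$
Using $|A|/|B|\le1+\epsilon r/\epsilon'\le2(\epsilon/\epsilon')^2$ and $4\epsilon^2=\tau^{-2}$ completes the first bound. Taking $\delta=0$ and using $|B|\ge\epsilon$ gives the second.

Finally, with $y$ as input, (7) is a cascade of delays and of recursions with denominators $B$ and $AZ$. Neither vanishes for $|w|<1$, so the method is safe. ∎

At $\lambda=1$, we have $K(w,1)=wE^{3k+1}$. This is the probability generating function of a random delay $J$, equal to one plus a sum of $3k+1$ independent geometric variables of mean $2\tau-1$. In particular,
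$$\tau\le\mathbb EJ\le8k\tau,\qquad\mathbb EJ^2=O(\tau^2).\tag{9}$$

*Proof of Theorem 6(b).* Use (7) with $\gamma=1$, $\alpha=\beta$, $\tau=5\tau_k^\star$ and a minimizer $p$ from Definition 4. The squared coefficients of $E$ sum to $\epsilon/(2-\epsilon)\le\epsilon$. Lemma 8 and Parseval's identity give
$$(\zeta-1)\|K\|^2\le\frac{\zeta-1}{2\tau N_k(\tau)}\le\frac1{10}.$$
Also, $h_t=\Pr(J>t)\le\min(1,8k\tau/t)$. For $t\ge24k\tau$, Proposition 3 gives $e_i^t\le\frac19+\frac19<\frac14$. ∎

The same argument shows that the exponent in Theorem 7 is sharp on large walk-regular expanders of bounded degree. Use $m$ buffers, with $q_j^{t+1}=\beta Wq_j^t+\epsilon q_{j-1}^{t+1}$, input $q_0^{t+1}=y^t$ and model $x=q_m$. The filter is $w\epsilon^m(1-\beta\lambda w)^{-m}$, so $\|K\|^2\le\epsilon/n+(\epsilon/(1-\lambda_2))^{2m}$. For fixed $m$ and spectral gap, tuning $\epsilon$ gives $t_{1/2}=O(\zeta^{1/(2m)}+\zeta/n)$.

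### 4.2 General convergence result

We now minimize $f=\frac1n\sum_if_i$. Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$ and $\kappa=L/\mu$. Let $\nabla F(x)$ stack the vectors $\nabla f_i(x_i)$. We run (7) with $\gamma=1/L$, and define
$$M=(p^2\varphi_\tau^{2k})(W),\qquad N=n/\operatorname{tr}M.$$
We assume $M\preceq I$, which holds whenever all $b_j\in[0,1]$. If $\alpha=1$, we also assume $\tau^2(1-\lambda_2)\ge1$.

**Fixed points.** By Lemma 8, $K(1,W)$ has operator norm at most one. The gradient step is a strict contraction, so there is a unique solution of
$$x^\infty=K(1,W)\,y^\infty,\qquad y^\infty=x^\infty-\nabla F(x^\infty)/L.$$
If $\alpha=1$, then $K(1,W)=\frac1n\mathbf 1\mathbf 1^\top$, and every $x_i^\infty$ equals the minimizer $x^\star$ of $f$. If $\alpha=\beta$, we still have $x_i^\infty=x^\star$ when the $f_i$ share their minimizer.

**Noise.** The stochastic gradients are unbiased and are independent across workers given the past. We assume
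$$\mathbb E\|g_i(x)-\nabla f_i(x)\|^2\le2\sigma^2+4\zeta\,\big(\nabla f_i(x)-\nabla f_i(x_i^\infty)\big)^\top(x-x_i^\infty).\tag{10}$$
This follows from the stochastic smoothness assumption of VHJ when $\sigma^2$ bounds the variances at the fixed point. Bounded variance is the case $\zeta=0$.

Let $r=1+1/(1200k\kappa\tau)$, $S=\sum_{t=0}^Tr^{2t}$ and $R^2=\|y^\infty\|^2/n$. We measure the error of the individual models by
$$\mathcal E_T=\frac1{nS}\sum_{t=0}^Tr^{2t}\,\mathbb E\|x^t-x^\infty\|^2 .$$

> **Theorem 9.** *If $\tau\ge\frac{4\zeta}L\max_iM_{ii}$, then*
> $$\mathcal E_T\le\frac{10\,\sigma^2}{\mu L\,\tau N}+\frac{720\,\kappa^2R^2}{r^{2T+2}-1}.$$

On a walk-regular graph the condition reads $\tau N\ge4\zeta/L$. The method then behaves like SGD with learning rate $1/L$ and batch size $\tau N$, taking one step per $\tau$ iterations. Under (4), the choice $b_j=1$ gives $N\asymp N_k(\tau)$. For bounded $\kappa$, both the condition on $\tau$ and the variance term then match the lower bounds of Section 3.4.

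*Proof.* Write $z^t=x^t-x^\infty$ and $\tilde y^t=y^t-y^\infty$. Define the auxiliary sequence
$$q^t=\beta q^{t-1}+\epsilon\,(p\varphi_\tau^k)(W)\,\tilde y^t,\qquad q^{-1}=0.$$
Put $X=\sum_{t\le T}r^{2t}\mathbb E\|z^t\|^2$ and $Y=\sum_{t\le T}r^{2t}\mathbb E\|q^t\|^2$. We use Lemma 8 with $\delta=1/(600k\kappa)$, for which $r=1+\delta\epsilon$.

**1 - Reduction to the auxiliary sequence.** By (8), the generating functions satisfy
$$z(w)=w\,(G/\varphi_\tau)^k(w,W)\,q(w)+\frac{K(w,W)-K(1,W)}{1-w}\,y^\infty.$$
On $|w|\le r$, the filter applied to $q$ is analytic, with norm at most $\Lambda=(1-7\delta)^{-3k-1}$. By causality, we may set $q^t=0$ for $t>T$. Parseval's identity then bounds the weighted squared norm of the first term by $\Lambda^2Y$.

The second term is analytic on the same disc, where $|K|\le2$. The mean of $|1-w|^{-2}$ over $|w|=r$ is $1/(r^2-1)$, so its weighted squared norm is at most $16nR^2/(r^2-1)$. Young's inequality gives
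$$X\le\Big(1+\frac1{8\kappa}\Big)\Lambda^2Y+9\kappa\,\frac{16nR^2}{r^2-1}.\tag{11}$$

**2 - Descent and noise.** Let $I_t=(\nabla F(x^t)-\nabla F(x^\infty))^\top z^t\ge\mu\|z^t\|^2$, and let $\mathbb E_t$ be the expectation given the past. Cocoercivity gives $\|\mathbb E_t\tilde y^t\|^2\le\|z^t\|^2-I_t/L$. We use convexity of the squared norm and $M\preceq I$ for the mean of $q^t$, and independence and (10) for its variance:
$$\mathbb E_t\|q^t\|^2\le\beta\|q^{t-1}\|^2+\epsilon\Big(\|z^t\|^2-\frac{I_t}L\Big)+\frac{\epsilon^2}{L^2}\Big(2\sigma^2\operatorname{tr}M+4\zeta I_t\max_iM_{ii}\Big).$$
By the condition on $\tau$, the term containing $\zeta$ is at most $\epsilon I_t/(2L)$. Summing with weights $r^{2t}$ yields
$$(1-\beta r^2)\,Y\le\epsilon\Big[\Big(1-\frac1{2\kappa}\Big)X+\frac{n\sigma^2S}{L^2\tau N}\Big].\tag{12}$$

**3 - Combining the bounds.** We have $1-\beta r^2\ge(1-3\delta)\epsilon$, so
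$$\frac{\Lambda^2\epsilon}{1-\beta r^2}\le(1-7\delta)^{-9k}\le e^{72k\delta}\le e^{1/(8\kappa)}.$$
Insert (12) into (11). The coefficient of $X$ on the right is at most $e^{-1/(4\kappa)}\le1-\frac1{5\kappa}$. Hence
$$\frac X{5\kappa}\le\frac{2n\sigma^2S}{L^2\tau N}+\frac{144\kappa nR^2}{r^2-1}.$$
Divide by $nS$ and use $(r^2-1)S=r^{2T+2}-1$. ∎

### 4.3 Main corollaries

From now on, $b_j=1$ for all $j$. The notation $\tilde O$ hides logarithmic factors.

> **Corollary 10 (No spectral gap).** *Let the graph be walk-regular with spectral dimension $D\ne4k$. Let the $f_i$ share their minimizer, take $\alpha=\beta$, and put*
> $$\tau_0=C\max\big(1,\ \zeta/(Ln),\ (\zeta/L)^{1/(1+D_k)}\big)$$
> *for a large enough constant $C$. For every $T\ge\kappa\tau_0$, some choice of $\tau$ gives*
> $$\mathcal E_T\le\tilde O\left(\frac{\sigma^2}{\mu^2T\,\min\big(n,(T/\kappa)^{D_k}\big)}\right)+O\Big(\kappa^2R^2e^{-cT/(\kappa\tau_0)}\Big).$$

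> **Corollary 11 (Arbitrary heterogeneity).** *Let the graph be connected, and assume that it is walk-regular or that $\zeta=0$. Take $\alpha=1$ and $\tau_0=\max(\chi_k,8\zeta/(Ln))$. For every $T\ge\kappa\tau_0$, some choice of $\tau$ gives*
> $$\mathcal E_T\le\tilde O\Big(\frac{\sigma^2}{\mu^2nT}\Big)+O\Big(\kappa^2R^2e^{-cT/(\kappa\tau_0)}\Big).$$

*Proof of both.* We have $N\ge\langle\varphi_\tau^{2k}\rangle^{-1}$. By Section 3.3, $N\gtrsim\min(n,\tau^{D_k})$ in the first case, and $N\ge n/2$ for $\tau\ge\tau_0$ in the second. Thus every $\tau\ge\tau_0$ satisfies the hypotheses of Theorem 9.

If $\sigma=0$, take $\tau=\tau_0$. Otherwise let $\ell=\log(e+\kappa^2R^2\mu^2nT/\sigma^2)$ and $\tau=\max(\tau_0,T/(C'\kappa\ell))$, with $C'$ large. The variance bound decreases in $\tau$, so it has the stated order. If $\tau>\tau_0$, the second term of Theorem 9 is $O(\kappa^2R^2e^{-\ell})=O(\sigma^2/(\mu^2nT))$. If $\tau=\tau_0$, it has the stated exponential form because $T\ge\kappa\tau_0$. ∎

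### 4.4 Non-convex objectives

Assume now only that each $f_i$ is $L$-smooth, that $f(0)-\inf f\le\Delta$, and that the gradients are unbiased and conditionally independent with variance at most $\sigma^2$. Heterogeneity enters only through its initial value $H_0^2=\frac1n\sum_i\|\nabla f_i(0)-\nabla f(0)\|^2$.

> **Theorem 12.** *On any connected graph, run (7) with $\alpha=1$, $\tau=\max\big(2\chi_k,\sqrt{\sigma^2T/(nL\Delta)}\big)$ and $\gamma=c/L$, for a small enough $c=c(k)>0$. Then*
> $$\frac1{nT}\sum_{t<T}\sum_i\mathbb E\|\nabla f(x_i^t)\|^2=O\left(\sqrt{\frac{L\Delta\sigma^2}{nT}}+\frac{\chi_k(L\Delta+H_0^2)}T\right).$$

*Proof.* For a stacked sequence $a$, write $\|a\|_T^2=\frac1n\sum_{t<T}\mathbb E\|a^t\|^2$. We identify a vector of $\mathbb R^d$ with $n$ copies of it, and a bar denotes the average over workers. Put
$$\mathcal G=\big\|\overline{\nabla F(x)}\big\|_T,\qquad\mathcal N^2=\frac{T\sigma^2}{\tau n}.$$
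We use two facts about a filter $U$ that is analytic on the closed unit disc. It multiplies $\|\cdot\|_T$ by at most $\sup|U|$. By orthogonality, it maps the gradient noise to a sequence of squared norm at most $T\sigma^2\|U\|^2$.

Solving $x=K(x-\gamma g)$ gives $x=-\gamma\Gamma g$, where $\Gamma=K/(1-K)$. On the unit circle, write $s=\tau|1-w|$. Since $|B|^2=\epsilon^2+\beta|1-w|^2$, we have $|E|\asymp\min(1,1/s)$.

**1 - The average model.** Let $K_*=K(\cdot,1)$ and $\Gamma_*=\Gamma(\cdot,1)$. By (9),
$$1-K_*=(1-w)\,\mathbb EJ+O(s^2).$$
This expansion for small $s$, and $|K_*|\le|E|$ otherwise, give $|1-K_*|\gtrsim\min(1,s)$. Inside the disc, $|K_*|<1$. So the only pole of $\Gamma_*$ in the closed disc is a simple one at $w=1$, and
$$\Big|\Gamma_*-\frac w{(1-w)\mathbb EJ}\Big|\lesssim|E|,\qquad\tau|(1-w)\Gamma_*|\lesssim|E|.$$
For the first bound, use the expansion when $s\le1$ and bound the two terms separately when $s>1$. For the second, use $|K_*|\le|E|^2$.

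Let $\eta=\gamma/\mathbb EJ$, and define $z^{t+1}=z^t-\eta\bar g^t$ with $z^0=0$. The two filters above map $-\gamma\bar g$ to $\bar x-z$ and to $\tau(\bar x^t-\bar x^{t-1})_t$. Hence
$$\|\bar x-z\|_T+\tau\|(\bar x^t-\bar x^{t-1})_t\|_T\lesssim\gamma(\mathcal G+\mathcal N).\tag{13}$$

**2 - Disagreement.** For $\lambda\le\lambda_2$, we have $\varphi_\tau\le(\chi_k/\tau)^2\le\frac14$. By Lemma 8, $\Gamma$ is analytic on the closed disc and
$$|\Gamma|\le2\varphi_\tau^k\,|E|\min(1,s).$$
We split $g$ into four parts and bound the response of these modes to each.

- The noise contributes $O(\mathcal N)$, because $\sum_{i\ge2}\varphi_\tau(\lambda_i)^{2k}\le1$.
- The part $\nabla F(x)-\nabla F(\bar x)$ contributes at most $L\|x-\bar x\|_T$.
- For $\nabla F(\bar x)-\nabla F(0)$, apply $\Gamma/(1-w)$ to its increments. This contributes at most $\tau L\|(\bar x^t-\bar x^{t-1})_t\|_T$.
- The response to the constant $\nabla F(0)$ has generating function $\Gamma\nabla F(0)/(1-w)$. By Parseval's identity, its squared norm is $O(\tau\varphi_\tau(\lambda_2)^{2k}H_0^2)=O(\chi_kH_0^2)$.

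For $\gamma L\le\frac12$, the second contribution can be absorbed into the left side. Together with (13), this gives $\|x-z\|_T^2\lesssim\gamma^2(\mathcal G^2+\mathcal N^2+\chi_kH_0^2)$. For $c$ small enough,
$$L^2\|x-z\|_T^2\le\tfrac14(\mathcal G^2+\mathcal N^2+\chi_kH_0^2).\tag{14}$$

**3 - Descent.** Apply smoothness of $f$ along $z$, with the identity $2a^\top b=\|a\|^2+\|b\|^2-\|a-b\|^2$. Since $L\eta\le1/(2\tau)$, summing over $t<T$ gives
$$\|\nabla f(z)\|_T^2+\tfrac12\mathcal G^2\le\frac{2\Delta}\eta+L^2\|x-z\|_T^2+\mathcal N^2.$$
By (14), both $\|\nabla f(z)\|_T^2$ and $L^2\|x-z\|_T^2$ are $O(L\Delta\tau+\mathcal N^2+\chi_kH_0^2)$. Use $\|\nabla f(x_i^t)\|\le\|\nabla f(z^t)\|+L\|x_i^t-z^t\|$, divide by $T$, and substitute $\tau$. ∎

### 4.5 Comparison with existing work

All comparisons use one message per step. Transient times treat the parameters of the objective as constants.

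**Large learning rates and variance.** On a large three-dimensional torus, VHJ's general theorem gives a decay time $\kappa(\zeta/L)^{2/3}$ and a variance of order $T^{-3/2}$. Corollary 10 gives $\kappa(\zeta/L)^{1/4}$ and $\tilde O(T^{-4})$. A sharper analysis of D-SGD cannot close this gap, because of the $\zeta^{1/2}$ barrier in Theorem 7.

**Single-loop methods.** The shortest transient times we know for single-loop gossip methods are those of Huang, Pu and Nedić (2024). They are $O(n^{5/3}/(1-\lambda_2))$ for non-convex objectives, and $O(\sqrt{n/(1-\lambda_2)})$ under the Polyak–Łojasiewicz condition, which is weaker than strong convexity. For non-convex and strongly convex objectives respectively, Theorem 12 and Corollary 11 give
$$O(n\chi_1^2)\le O\Big(\frac{n^{3/2}}{1-\lambda_2}\Big)\qquad\text{and}\qquad\tilde O(\chi_1)\le\tilde O\Big(\frac{n^{1/4}}{\sqrt{1-\lambda_2}}\Big).$$
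On a ring, the improvements are from $n^{11/3}$ to $n^3$, and from $n^{3/2}$ to $\tilde O(n)$.

**Methods with inner loops.** On a torus of side $\ell$ and dimension at most three, $\chi_1^4\asymp\ell^4\sum_{u\ne0}|u|^{-4}\asymp\ell^4$. Apart from $H_0$, Theorem 12 then has the form of the diameter lower bound of Lu and De Sa (2021), with no logarithmic factor. Inner loops remain better on tori of higher dimension and on expanders, and Theorems 6 and 7 show that this is unavoidable on the toy problem. Inner loops also allow accelerated dependence on $\kappa$, which Theorem 9 does not provide.

## 5 Conclusion

The number of neighbors from which a worker benefits depends on the optimizer as well as on the graph. For safe stationary methods with $k$ messages per step, its largest value on the time scale $\tau$ is $N_k(\tau)$, up to constants, and a few momentum buffers attain it. Momentum therefore gives a polynomial speedup on sparse graphs, on the same problem where it gives none to isolated or fully connected workers.

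The lower bounds concern linear updates with constant scalar coefficients, and do not cover adaptive or scheduled methods. Two questions remain open. On irregular graphs, the lower bound involves an average over workers, while the condition in Theorem 9 involves the worst worker. We also do not know whether one message per step can give both $N_1(\tau)$ neighbors and a $\sqrt\kappa$ dependence on the condition number.
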